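\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nb}{\bar\nu}
\newcommand{\ws}{w^\star}
\newcommand{\wh}{\widehat w}
\newcommand{\Fh}{\widehat F}

\begin{document}
\title{Decentralized continual learning with replay:\\ Linear speedup in both agents and tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replay-based diffusion strategy of Zgheib, Antonini, and Nassif for decentralized continual learning. Its steady-state mean-square error is known to be $O(\mu)$ for small step-sizes $\mu$, with constants that grow with the number of tasks. We show that, relative to the minimizer of the expected multi-task risk, the error decreases with the number of tasks. Consider $K$ agents, an effective number $\tau$ of tasks, $m$ stored samples per agent and task, and a normalized step-size $\eta$. Once $Km$ exceeds the condition number, the error is of order $(\eta+1/m)/(K\tau)$, up to network corrections that vanish with $\eta$. The full bound is dimension-free and covers every buffer size, and its step-size range does not depend on the topology. If the tasks are not too short, it holds at every iteration, with an additional drift term of order $1/\tau^2$. In particular, with equally weighted tasks and a common multi-task minimizer, the error throughout task $t$ is $O(1/t)$ at a constant step-size. Examples show that both leading terms and the step-size range are sharp up to constant factors on every network.
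\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, diffusion adaptation, continual learning, experience replay, mean-square-error analysis.
\end{IEEEkeywords}

\section{Introduction}

A network of learning devices may stay in service for a long time and meet many tasks, while each device keeps only a few samples of each. A guarantee for such a network should say what happens as the tasks accumulate. It should also hold during learning, since every task ends after finitely many iterations.

In \emph{decentralized learning}, agents alternate local stochastic-gradient steps with averaging over their neighbors. For a fixed strongly convex objective, this process is well understood. To first order, the error of diffusion strategies is proportional to the step-size and inversely proportional to the curvature and to the number of agents~\cite{sayed,koloskova}. The role of the topology was refined in~\cite{vogels,takezawa}, and the stationary bias and variance were expanded in~\cite{versini}.

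In \emph{continual learning}, forgetting has been computed explicitly for linear models~\cite{lin}. For nonlinear regression tasks with a shared predictor, the work~\cite{peng} bounds the error of minimizers of a replay objective in terms of the total amount of available data. The work~\cite{zheng} follows the perturbation of one sample through later tasks, and obtains forgetting bounds for sequential training with Lipschitz losses.

The closest work is that of Zgheib, Antonini, and Nassif~\cite{zan}, who apply diffusion to a weighted sum of the current risk and the empirical risks of randomly filled buffers. Their main theorem places the iterates within $O(\mu)$, in steady-state mean square, of the random minimizer of this objective. Their Lemma~2 places that minimizer within $O(1/(Km))$ of its deterministic counterpart. Both estimates deteriorate with the task index $t$. The reason is that a buffer may be empty or degenerate, so only the current task is sure to supply curvature, and its weight is $1/t$.

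Table~\ref{tab} shows the resulting orders. Its second row inserts the curvature $1/t$ into the bounds of~\cite{koloskova,versini} and into the classical bound for regularized empirical risk minimization~\cite{sssss}, granting their additional assumptions. The result still does not decrease with $t$. Uniform-convergence arguments can use the curvature of the expected risk, but for general convex losses they involve the dimension~\cite{zyj}.

\begin{table}[h]
\centering
\caption{Leading terms of the error relative to the deterministic minimizer, for equally weighted tasks and $Km$ above the condition number.}
\label{tab}
\begin{tabular}{l|c|c}
\hline\hline
Analysis & Gradient noise & Finite memory\\ \hline
\cite{zan}, with the constants of its proofs & $\mu t$ & $t^2/(Km)$\\
Standard bounds with curvature $1/t$ & $\mu/K$ & $1/(Km)$\\
Theorem~\ref{thm} (upper bound) and Proposition~\ref{prop:quad} (lower bound) & $\mu/(Kt)$ & $1/(Ktm)$\\
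\hline\hline
\end{tabular}
\end{table}

In this work, we leave the algorithm of~\cite{zan} unchanged and show that, along its own trajectory, it benefits from the curvature of all past tasks. We recall the algorithm in Sec.~\ref{sec:form} and state the main theorem in Sec.~\ref{sec:main}. We turn in Sec.~\ref{sec:metrics} to the memory error and the average deviation across tasks, and give lower bounds in Sec.~\ref{sec:ex}.

The proofs borrow two ideas. The first is to compare runs that differ in one sample~\cite{hardt}, using the on-average measure and the self-bounding argument of Lei and Ying~\cite{lei}; see~\cite{lebars,vary} for decentralized and multi-pass developments. The second is to subtract a process driven by the gradients at the optimum, in the spirit of~\cite{sayed,mishchenko}. What we add is a feedback argument in which the sensitivity to one sample restores the missing curvature, uniformly over the task sequence.

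\medskip
\noindent\textbf{Notation.} A $K\times K$ matrix acts blockwise on stacked vectors $x=\mathrm{col}\{x_1,\ldots,x_K\}$ with $x_k\in\mathbb{R}^M$. We write $\Pi=\mathbf{1}\mathbf{1}^\top/K$, and $\|\cdot\|$ for the Euclidean or spectral norm. For random stacked vectors,
\[
\langle x,y\rangle\triangleq\frac1K\sum_{k=1}^K\E\,x_k^\top y_k,\qquad |x|^2\triangleq\langle x,x\rangle .
\]
The letter $C$ denotes a universal constant that may change between occurrences.

\section{Problem formulation and replay-based diffusion strategy}
\label{sec:form}

\noindent\textbf{(Problem setup).} There are $K$ agents and $T$ tasks, and task $t$ lasts $D_t$ iterations. At iteration $i$, agent $k$ observes a sample $x_{k,t,i}$ whose law does not depend on $i$. Its risk is $J_{k,t}(w)=\E\,Q_{k,t}(w;x_{k,t,i})$, with $w\in\mathbb{R}^M$.

\medskip
\noindent\textbf{(Memory buffers).} We label samples by $j=(k,v,n)$ and write $Q_j(w)=Q_{k,v}(w;x_{k,v,n})$. Sample $j$ is stored when a Bernoulli variable $\alpha_j$ with mean $p_j$ equals one. All samples and all $\alpha_j$ are mutually independent. The buffer of agent $k$ for task $v$ has size $N_{k,v}$, with mean $m_{k,v}>0$. We set
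\begin{equation}
m\triangleq\min_{k,v}m_{k,v},\qquad R\triangleq\max_{k,v}\ \operatorname{ess\,sup}\frac{N_{k,v}}{m_{k,v}}\ \ge\ \max\{1,1/m\}.
\end{equation}
In~\cite{zan}, $p_j$ depends only on $(k,v)$. For a common probability $p$ and duration $D$, this gives $m=pD$ and $R=1/p$. Buffers of fixed size correspond to $p_j\in\{0,1\}$ and $R=1$.

\medskip
\noindent\textbf{(Multi-objective costs).} For a retention parameter $\lambda\in[0,1]$, define the \emph{effective number of tasks} and the weights used during task $t$:
\begin{equation}
\tau_t\triangleq\sum_{v=1}^t\lambda^{t-v},\qquad \pi_v\triangleq\frac{\lambda^{t-v}}{\tau_t}\le\frac1{\tau_t},\qquad \omega_j\triangleq\frac{\pi_v}{m_{k,v}}\le\frac{1}{\tau_tm}.
\end{equation}
Let $\cP_k$ be the set of labels of agent $k$ from tasks $v<t$. The memory-based cost and its mean are
\begin{equation}
\Fh_{k,t}(w)\triangleq\pi_tJ_{k,t}(w)+\sum_{j\in\cP_k}\omega_j\alpha_jQ_j(w),\qquad F_{k,t}(w)\triangleq\sum_{v=1}^t\pi_vJ_{k,v}(w).
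\end{equation}
We denote by $\wh_t$ the random minimizer of $\sum_k\Fh_{k,t}$, which is written $\boldsymbol{w}_t^\star$ in~\cite{zan}. We denote by $\ws_t$ the deterministic minimizer of $\sum_kF_{k,t}$.

\medskip
\noindent\textbf{(Diffusion recursion).} At every iteration, agent $k$ draws a label $j(v)$ uniformly and independently from each of its past buffers, and forms
\begin{equation}
g_{k,t,i}(w)\triangleq\pi_t\nabla Q_{k,t}(w;x_{k,t,i})+\sum_{v<t}\pi_v\frac{N_{k,v}}{m_{k,v}}\nabla Q_{j(v)}(w).
\end{equation}
An empty buffer contributes zero. With a combination matrix $A=[a_{k\ell}]$, the update is
\begin{equation}
w_{k,t,i}=\sum_{\ell=1}^Ka_{k\ell}\big(w_{\ell,t,i-1}-\eta\,g_{\ell,t,i}(w_{\ell,t,i-1})\big),\label{eq:alg}
\end{equation}
where $w_{k,1,0}=0$ and $w_{k,t,0}=w_{k,t-1,D_{t-1}}$. This is Algorithm~1 of~\cite{zan} with $\eta=\mu\tau_t/t$. For $\lambda=1$, we have $\tau_t=t$ and $\eta=\mu$. A limit $i\to\infty$ means that the current task is prolonged and the earlier tasks are left as they are.

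\section{Network mean-square-error analysis}
\label{sec:main}

\subsection{Conditions on the losses, gradients, and network}

\begin{assumption}[Losses and risks]\label{as:1}
Every loss $Q_{k,t}(\cdot;x)$ is convex with a $\delta$-Lipschitz gradient. Every risk $J_{k,t}$ is $\nu$-strongly convex.
\end{assumption}

\begin{assumption}[Gradient moments]\label{as:2}
For all $k$ and all $v\le t\le T$,
\[
\E\|\nabla Q_{k,v}(\ws_t;x_{k,v,1})\|^2\le\sigma^2,\qquad \frac1K\sum_{\ell=1}^K\|\nabla F_{\ell,t}(\ws_t)\|^2\le\zeta^2 .
\]
\end{assumption}

\begin{assumption}[Network]\label{as:3}
The matrix $A$ is doubly stochastic and primitive. We set $\rho_n\triangleq\|A^n-\Pi\|\le1$ and $\chi\triangleq\sum_{n\ge1}\rho_n<\infty$.
\end{assumption}

The sample-wise condition in Assumption~\ref{as:1} is imposed in~\cite{zan} on every task that is replayed. We impose it on the final task as well. On the other hand, we do not need second derivatives, nor a minimizer common to the agents. We can take $\zeta=0$ when all $F_{k,t}$ are minimized at $\ws_t$, which is the setting of~\cite[Lemma~2]{zan}. For symmetric $A$, we have $\chi=\rho_1/(1-\rho_1)$.

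The drift of the target is measured by
\begin{equation}
\Delta\triangleq\max_{t\le T}\ \tau_t\|\ws_t-\ws_{t-1}\|,\qquad \ws_0\triangleq0 .
\end{equation}
The constants $\sigma,\zeta,\Delta$ do not grow with $T$ for bounded families of tasks. Indeed, let $\kappa=\delta/\nu$. Suppose that the minimizer of each $J_{k,t}$ has norm at most $r_0$, and that the loss gradient there has second moment at most $G_0^2$. Then $\|\ws_t\|\le\kappa r_0$, and we can take $\zeta=\sigma=G_0+\delta(1+\kappa)r_0$. The identity $\tau_tF_{k,t}=\lambda\tau_{t-1}F_{k,t-1}+J_{k,t}$ gives $\Delta\le\kappa(1+\kappa)r_0$.

We omit the index $t$ when the task is fixed. The map $g_{k,i}$ is the gradient of a convex function, and is Lipschitz with the random constant
\begin{equation}
L_k\triangleq\delta\Big(\pi_t+\sum_{j\in\cP_k}\omega_j\alpha_j\Big)\le R\delta,\qquad \E L_k=\delta .
\end{equation}
We write $|x|_L^2\triangleq\frac1K\sum_k\E[L_k\|x_k\|^2]$, and
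\begin{equation}
\Phi^2\triangleq\frac{\sigma^2}{\tau m},\qquad\delta'\triangleq\delta\Big(1+\frac1m\Big).
\end{equation}
Let $X_j\triangleq\alpha_j\nabla Q_j(\ws)-\E[\alpha_j\nabla Q_j(\ws)]$. The gradient at the target splits as
\begin{equation}
\xi_{k,i}\triangleq g_{k,i}(\ws)=b_k+f_k+s_{k,i},\qquad b_k\triangleq\nabla F_k(\ws),\qquad f_k\triangleq\sum_{j\in\cP_k}\omega_jX_j .
\end{equation}
Here $\Pi b=0$, and the memory noise $f$ stays frozen during the task. Given the past buffers, the vectors $s_i$ are independent and centered.

\begin{lemma}[Memory noise and gradient noise]\label{lem:noise}
Let $\varphi_k=\sum_{j\in\cP_k}c_jX_j$ with deterministic coefficients $|c_j|\le\omega_j$; for instance, $\varphi=f$. Let $(x,V)$ be either $(\varphi,\Phi^2)$ or $(s_i,\sigma^2/\tau)$. Then, for every $K\times K$ matrix $P$,
\begin{equation}
|x|^2\le V,\qquad|\Pi x|^2\le V/K,\qquad|Px|_L^2\le2\delta'\|P\|^2V .
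\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\subsection{Mean-square-error bounds}

Let $e_{t,i}\triangleq\mathrm{col}\{w_{k,t,i}-\ws_t\}$, so that $|e_{t,i}|^2$ is the network mean-square deviation (MSD) from $\ws_t$. With $h_{k,i+1}\triangleq g_{k,i+1}(w_{k,i})-g_{k,i+1}(\ws)$, recursion~\eqref{eq:alg} becomes
\begin{equation}
e_{i+1}=A(e_i-\eta h_{i+1}-\eta\xi_{i+1}).\label{eq:rec}
\end{equation}
The error is dissipated through
\begin{equation}
\cE_{k,i}\triangleq\E\,e_{k,i}^\top h_{k,i+1}=\E\,e_{k,i}^\top\big(\nabla\Fh_k(w_{k,i})-\nabla\Fh_k(\ws)\big),\qquad \cE_i\triangleq\frac1K\sum_k\cE_{k,i}.
\end{equation}
Strong convexity of $\Fh_k$ gives only $\cE_i\ge\varepsilon|e_i|^2$, where $\varepsilon\triangleq\nu/\tau$. We will show that, on average over time and up to terms of the size of the final bound, $\varepsilon$ can be replaced by
\begin{equation}
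\nb\triangleq\frac{\nu}{(1+\theta)^2},\qquad\text{where}\quad\theta\triangleq\theta_0+\frac{\eta\delta\chi}{m},\quad\theta_0\triangleq\frac{\delta}{\nu Km}.
\end{equation}
For a given $\eta$, this effective curvature does not depend on the number of tasks. The resulting error level is
\begin{equation}
\Psi_t\triangleq\frac{\sigma^2}{\nb K\tau_t}\Big(\eta+\frac1{\nb m}\Big)+\frac{\eta^2\delta'}{\nb}\Big(\frac{\chi\sigma^2}{\tau_t}+\frac{\chi(1+\chi)\sigma^2}{\tau_tm}+\chi^2\zeta^2\Big).\label{eq:Psi}
\end{equation}

\begin{theorem}[Linear speedup in agents and tasks]\label{thm}
There are universal constants $C$ and $C_0$ such that the following statements hold under Assumptions~\ref{as:1}--\ref{as:3}, whenever $0<\eta\le1/(4R\delta)$.

\emph{(a) One task.} Whatever the durations and step-sizes of the earlier tasks, for all $i\ge0$,
\begin{equation}
|e_{t,i}|^2\le C\Psi_t+2\Big(1-\frac{\eta\nu}{\tau_t}\Big)^i|e_{t,0}|^2 .
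\end{equation}

\emph{(b) The whole sequence.} If all tasks use the same $\eta$ and last at least $C_0/(\eta\nb)$ iterations, then for all $t\le T$ and $0\le i\le D_t$,
\begin{equation}
|e_{t,i}|^2\le C\Psi_t+C\Big(1-\frac{\eta\nu}{\tau_t}\Big)^i\frac{\Delta^2}{\tau_t^2}.
\end{equation}

\emph{(c) The random minimizer.} In the setting of (a),
\begin{equation}
\limsup_{i\to\infty}\frac1K\sum_{k=1}^K\E\|w_{k,t,i}-\wh_t\|^2\le\min\Big\{C\Psi_t,\ \frac{16\eta\sigma^2}{\nu K}\Big(1+\frac{8R\delta}{\nb K\tau_tm}\Big)+O(\eta^2)\Big\},\label{eq:c}
\end{equation}
where the constant in $O(\eta^2)$ may depend on the problem and on $t$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:aux} and~\ref{app:thm}.
\end{proof}

If $Km\ge\kappa$ and $\eta\delta\chi\le m$, then $\nb\ge\nu/9$, and the first term of~\eqref{eq:Psi} has order
\begin{equation}
\frac{\eta\sigma^2}{\nu K\tau_t}+\frac{\sigma^2}{\nu^2K\tau_tm}.\label{eq:lead}
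\end{equation}
Remembered tasks thus reduce the error in the same way as additional agents. With less memory the constants are larger, but the factor $1/\tau_t$ remains.

Part (c) concerns the quantity studied in~\cite[Theorem~1]{zan}. The second entry of the minimum makes its $O(\mu)$ bound explicit. The first entry gains a further factor $\tau_t$ when $\eta\nu m\ge1$ and~\eqref{eq:lead} dominates $\Psi_t$.

Part (b) has no counterpart in~\cite{zan}. It asks each task to last a fixed number of time constants $1/(\eta\nb)$, whereas the time constant $\tau_t/(\eta\nu)$ in (a) grows with $\tau_t$. When $R=1/p$, the two conditions on $\eta$ are compatible only if $pD\ge4C_0\kappa(1+\theta)^2$. For fixed-size buffers, any $m$ is allowed. When $\lambda<1$, a constant $\eta$ corresponds to $\mu=\eta t/\tau_t$.

\section{Impact of collaboration and task accumulation on continual learning metrics}
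\label{sec:metrics}

We first isolate the error caused by finite memory, which does not depend on the step-size or the topology.

\begin{lemma}[Memory error]\label{lem:mem}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\begin{equation}
\E\|\wh_t-\ws_t\|^2\le\frac{4(1+2\theta_0)^4\,\sigma^2}{\nu^2K\tau_tm}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mem}.
\end{proof}

For $\lambda=1$ and $Km\ge\kappa$, this is smaller than the estimate in the proof of~\cite[Lemma~2]{zan} by a factor of order $t^3$. Collaboration enters twice. It divides the variance by $K$, and it lowers the memory needed for $\theta_0\le1$ from $\kappa$ to $\kappa/K$ samples per agent and task.

Suppose now, as in~\cite{zan}, that the agents share a minimizer $w_v^o$ for each task $v$. The average MSD across tasks and its value at the target are
\[
\mathrm{MSD}_{\mathrm{av},t}(i)\triangleq\frac1{tK}\sum_{v=1}^t\sum_{k=1}^K\E\|w_v^o-w_{k,t,i}\|^2,\qquad \mathrm{MSD}^\star_t\triangleq\frac1t\sum_{v=1}^t\|w_v^o-\ws_t\|^2 .
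\]
In the setting of Theorem~\ref{thm}(b), the triangle inequality gives
\begin{equation}
\max_{0\le i\le D_t}\Big(\sqrt{\mathrm{MSD}_{\mathrm{av},t}(i)}-\sqrt{\mathrm{MSD}^\star_t}\Big)^2\le\max_{0\le i\le D_t}|e_{t,i}|^2\le C\Big(\Psi_t+\frac{\Delta^2}{\tau_t^2}\Big).
\end{equation}
For $\lambda=1$ and $\zeta=0$, the right-hand side is $O(1/t)$. The network therefore approaches the ideal multi-task solution with a fixed step-size, a fixed task duration, and a fixed memory per task. For $\zeta>0$, the bound retains the usual $O(\eta^2)$ bias of diffusion, which does not grow with $t$.

\section{Illustrative examples}
\label{sec:ex}

We examine the sharpness of Theorem~\ref{thm} on two scalar examples, both treated analytically. In this section, $t=T\ge2$ and $\lambda\ge1/2$. The past tasks have a common duration $D\ge2$ and a common storage probability $p$, with $m=pD\ge1$.

\subsection{Quadratic losses}

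\begin{proposition}[Sharpness on every network]\label{prop:quad}
Let $Q_{k,v}(w;x)=\nu w^2/2-xw$, with $x$ uniform on $\{-\sigma,\sigma\}$ and $\sigma>0$, so that $\delta=\nu$ and $\zeta=0$. Let $A$ satisfy Assumption~\ref{as:3}. If $\eta\le1/(4R\delta)$, then
\begin{equation}
\liminf_{i\to\infty}|e_{t,i}|^2\ge\frac{\eta\sigma^2}{26\,\nu K\tau_t}+\frac{\sigma^2}{160\,\nu^2K\tau_tm},
\end{equation}
and the first term is also a lower bound on the left-hand side of~\eqref{eq:c}. If $\eta\ge6/(R\delta)$, then $|e_{t,i}|^2\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

Neither term of~\eqref{eq:lead}, nor the step-size range, can thus be improved by more than a constant factor.

\subsection{Losses that are flat at the random minimizer}

The second entry in~\eqref{eq:c} has no factor $1/\tau_t$. The next example shows that none can be inserted.

\begin{proposition}[Small-step limit]\label{prop:flat}
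For $A=\Pi$, there is a problem with infinitely differentiable losses, $\nu=1$, $\delta=3$, $\zeta=0$, and $\sigma>0$, such that
\begin{equation}
\liminf_{\eta\to0}\ \frac1\eta\limsup_{i\to\infty}\frac1K\sum_{k=1}^K\E\|w_{k,t,i}-\wh_t\|^2\ge\frac{\sigma^2}{256\,\nu K}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

In this example, the memory-based objective has curvature $2/\tau_t$ near its minimizer for \emph{every} realization of the buffers. Theorem~\ref{thm} therefore cannot be obtained by showing that this objective is well conditioned with high probability.

\section{Conclusion}

We showed that replay-based diffusion achieves a linear speedup in both the number of agents and the effective number of tasks, and that the guarantee extends to every iteration of the task sequence. The leading terms are sharp when $\theta=O(1)$. We do not claim that the powers of $1+\theta$ or the second-order network term are optimal. A version of Theorem~\ref{thm}(b) for very short tasks remains open.

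\appendices

\section{Proof of Lemma~\ref{lem:noise}}
\label{app:noise}

We first show that $\E\|x_k\|^2\le V$ and $\E[L_k\|x_k\|^2]\le2\delta'V$.

For $x=\varphi$, independence gives $\E\|\varphi_k\|^2\le\sigma^2\sum_j\omega_j^2p_j\le\Phi^2$. Write $L_k=\delta+\delta\sum_j\omega_j(\alpha_j-p_j)$. The expectation $\E[(\alpha_j-p_j)X_a^\top X_{a'}]$ vanishes unless $a=a'=j$, and in that case it is at most $\E\|X_j\|^2$. Hence $\E[L_k\|\varphi_k\|^2]\le\delta'\Phi^2$.

For $x=s_i$, the draws from different buffers are conditionally independent. The expected empirical variance of $N\ge1$ independent samples is $(N-1)/N$ times their variance. Therefore
\begin{equation}
\E\big[\|s_{k,i}\|^2\mid\alpha\big]\le\sigma^2\Big(\pi_t^2+\sum_{v<t}\pi_v^2\frac{N_{k,v}(N_{k,v}-1)}{m_{k,v}^2}\Big).\label{eq:svar}
\end{equation}
The quantity $N_{k,v}(N_{k,v}-1)$ is the sum of $\alpha_a\alpha_{a'}$ over ordered pairs of distinct labels, and its mean is at most $m_{k,v}^2$. Also, $\E[L_k\mid\alpha_a=\alpha_{a'}=1]\le2\delta'$ and $\sum_v\pi_v^2\le1/\tau$. Both bounds follow.

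In both cases, the pairs $(x_k,L_k)$ are independent across agents and the $x_k$ are centered. This gives $|\Pi x|^2\le V/K$. For $\ell\ne\ell'$, one of the two indices differs from $k$, so $\E[L_kx_\ell^\top x_{\ell'}]=0$. For $\ell\neq k$, we have $\E[L_k\|x_\ell\|^2]\le\delta V$. Thus $|Px|_L^2\le2\delta'V\sum_{k,\ell}P_{k\ell}^2/K\le2\delta'\|P\|^2V$.

\section{Auxiliary inequalities}
\label{app:aux}

A convex function $H$ with an $L$-Lipschitz gradient satisfies~\cite[Theorem~2.1.5]{nesterov}
\begin{equation}
\frac{\|\nabla H(w)-\nabla H(w')\|^2}{2L}\le H(w)-H(w')-\nabla H(w')^\top(w-w')\le\frac L2\|w-w'\|^2 .\label{eq:nest}
\end{equation}
In particular, its gradient is co-coercive: $\|\nabla H(w)-\nabla H(w')\|^2\le L(w-w')^\top(\nabla H(w)-\nabla H(w'))$. The conditional mean of $g_{k,i}$ is $\nabla\Fh_k$, and $\Fh_k$ is $\varepsilon$-strongly convex. Hence, if $w$ and $w'$ are determined before $g_{k,i}$ is drawn,
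\begin{equation}
\E\|w-w'-\eta(g_{k,i}(w)-g_{k,i}(w'))\|^2\le(1-\eta\varepsilon)\,\E\|w-w'\|^2 .\label{eq:contr}
\end{equation}
For each sample, define
\begin{equation}
q_j(w)\triangleq(w-\ws)^\top(\nabla Q_j(w)-\nabla Q_j(\ws))\ \ge\ \frac1\delta\|\nabla Q_j(w)-\nabla Q_j(\ws)\|^2 ,\label{eq:q}
\end{equation}
and write $q_0$ for the same function of the next fresh sample. Then
\begin{equation}
\cE_{k,i}=\pi_t\E\,q_0(w_{k,i})+\sum_{j\in\cP_k}\omega_j\E[\alpha_jq_j(w_{k,i})].\label{eq:Esplit}
\end{equation}

\subsection{Descent}

Define $z_i\triangleq-\eta\sum_{n=1}^i(A^n-\Pi)\xi_{i-n+1}$ and $y_i\triangleq e_i-z_i$. The process $z$ restarts from zero in each task.

\begin{lemma}\label{lem:desc}
We have
\begin{equation}
|y_{i+1}|^2\le|y_i|^2-\eta\cE_i+2\eta|z_i|_L^2-2\eta\langle e_i,\Pi\xi_{i+1}\rangle+2\eta^2|\Pi\xi_{i+1}|^2 .\label{eq:desc}
\end{equation}
The same inequality holds if $\wh$ replaces $\ws$ in the definitions of $e,h,\xi,\cE,z,y$.
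\end{lemma}
\begin{proof}
By~\eqref{eq:rec}, $y_{i+1}=A(y_i-\eta h_{i+1}-\eta\Pi\xi_{i+1})$. Since $\|A\|\le1$ and $\Pi z_i=0$,
\[
|y_{i+1}|^2\le|y_i|^2-2\eta\cE_i+2\eta\langle z_i,h_{i+1}\rangle-2\eta\langle e_i,\Pi\xi_{i+1}\rangle+2\eta^2|h_{i+1}|^2+2\eta^2|\Pi\xi_{i+1}|^2 .
\]
Co-coercivity gives $\|h_{k,i+1}\|^2\le L_ke_{k,i}^\top h_{k,i+1}$. Hence $\langle z_i,h_{i+1}\rangle\le\cE_i/4+|z_i|_L^2$ and $2\eta^2|h_{i+1}|^2\le\eta\cE_i/2$.
\end{proof}

\subsection{Sensitivity to one sample}

Consider a run of~\eqref{eq:alg} over tasks $t_0,\ldots,t_1$ that starts from a deterministic state and uses the buffers of all past tasks. For a label $j=(k,v,n)$ with $v<t_1$, we build a second run, marked by primes. In it, the sample $j$ and its indicator $\alpha_j$ are replaced by an independent copy. All other data, and all draws from other buffers, are shared.

The draws from buffer $(k,v)$ are coupled as follows. Let $N_0$ be the number of its stored samples other than $j$. At each iteration, draw a label $c$ uniformly among them, with $Q_c=0$ if $N_0=0$. Independently, draw a Bernoulli variable $\gamma$ with mean $1/(N_0+1)$. Each run replays its own sample $j$ if it has stored it and $\gamma=1$, and replays $c$ otherwise. Both runs then have the correct law, and
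\begin{equation}
\text{the two runs are exchangeable, and }(\alpha_j',Q_j')\text{ is independent of the first run.}\label{eq:exch}
\end{equation}
Let $d_{j,\ell}\triangleq w_\ell-w'_\ell$. At any iteration of task $t$, set
\begin{equation}
U_{k\ell}\triangleq\sum_j\omega_j\E\|d_{j,\ell}\|^2,\qquad S_k\triangleq U_{kk},\qquad S\triangleq\frac1K\sum_kS_k ,
\end{equation}
where $j$ ranges over the labels of agent $k$ from tasks $v\le\min\{t,t_1-1\}$. This range contains $\cP_k$.

\begin{lemma}\label{lem:curv}
For $j\in\cP_k$, let $\Gamma_j\triangleq-\E\,d_{j,k}^\top(\alpha_j\nabla Q_j(w_k)-\alpha'_j\nabla Q'_j(w'_k))$. Let $\varphi_k\triangleq\tau m\sum_{j\in\cP_k}\omega_j^2X_j$, to which Lemma~\ref{lem:noise} applies. Then
\begin{align}
\frac\nu2|e|^2&\le\cE+\delta S,\label{eq:curv}\\
\sum_{j\in\cP_k}\omega_j^2\Gamma_j&\le\frac2{\tau m}\Big(-\E\,e_k^\top\varphi_k+\sqrt{\delta S_k\cE_k}\Big).\label{eq:Gamma}
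\end{align}
\end{lemma}
\begin{proof}
Let $B_j(w)=Q_j(w)-Q_j(\ws)-\nabla Q_j(\ws)^\top(w-\ws)$. The upper bound in~\eqref{eq:nest}, Young's inequality, and then the lower bound in~\eqref{eq:nest} give
\[
B_j(w'_k)\le B_j(w_k)+\frac{\|\nabla B_j(w_k)\|^2}{2\delta}+\delta\|d_{j,k}\|^2\le q_j(w_k)+\delta\|d_{j,k}\|^2 .
\]
Multiply by $\alpha_j$ and take expectations. By~\eqref{eq:exch}, $w'_k$ has the law of $w_k$ and is independent of $(\alpha_j,Q_j)$. Strong convexity of $J_{k,v}$ therefore yields
\[
p_j\frac\nu2\E\|e_k\|^2\le\E[\alpha_jq_j(w_k)]+\delta\,\E\|d_{j,k}\|^2 .
\]
Sum with the weights $\omega_j$, noting that $\sum_{j\in\cP_k}\omega_jp_j=1-\pi_t$. Together with $\E\,q_0(w_k)\ge\nu\E\|e_k\|^2$ and~\eqref{eq:Esplit}, this proves~\eqref{eq:curv}.

By~\eqref{eq:exch}, we also have $\Gamma_j=-2\E[\alpha_jd_{j,k}^\top\nabla Q_j(w_k)]$ and $\E[\alpha_jd_{j,k}^\top\nabla Q_j(\ws)]=\E\,e_k^\top X_j$. Using~\eqref{eq:q},
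\[
\Gamma_j\le-2\E\,e_k^\top X_j+2\sqrt{\E\|d_{j,k}\|^2}\sqrt{\delta\,\E[\alpha_jq_j(w_k)]}.
\]
Sum with the weights $\omega_j^2$. In the last term, use $\omega_j\le1/(\tau m)$ and the Cauchy--Schwarz inequality. This proves~\eqref{eq:Gamma}.
\end{proof}

\begin{lemma}\label{lem:sens}
Within a task,
\begin{equation}
U_{k\ell,i+1}\le(1-\eta\varepsilon)\sum_{\ell'}a_{\ell\ell'}U_{k\ell',i}+a_{\ell k}\frac{C\eta}{\tau m}G_{k,i},
\end{equation}
where $G_k\triangleq|\E\,e_k^\top\varphi_k|+\sqrt{\delta S_k\cE_k}+\cE_k+\eta\sigma^2\delta'/(\delta\tau)$.
\end{lemma}
\begin{proof}
Jensen's inequality handles the combination step, so we consider the gradient step. Whenever both runs use the same gradient map, \eqref{eq:contr} applies. The maps can differ only at agent $k$, and only in two cases.

\emph{Sample $j$ is the fresh sample.} There is at most one such label, and the two runs have agreed so far. By~\eqref{eq:q} and~\eqref{eq:Esplit}, its weighted contribution is at most
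\[
2\omega_j\eta^2\pi_t^2\,\E\|\nabla Q_j(w_k)\|^2\le\frac{4\eta^2\pi_t^2}{\tau m}\big(\sigma^2+\delta\,\E\,q_0(w_k)\big)\le\frac{C\eta}{\tau m}G_k .
\]

\emph{Sample $j$ belongs to $\cP_k$.} Under the coupling, the replay term of buffer $(k,v)$ equals $\omega_j(N_0\nabla Q_c+\alpha_j\psi_j)$, where
\[
\psi_j\triangleq\gamma(N_0+1)\nabla Q_j+\big(1-\gamma(N_0+1)\big)\nabla Q_c
\]
has conditional mean $\nabla Q_j$. The two maps are thus $g^0+\omega_j\alpha_j\psi_j$ and $g^0+\omega_j\alpha'_j\psi'_j$. The common part $g^0$ is an $R\delta$-Lipschitz gradient of a convex function, and it contains the current-task term. Put $H_0=\E\,d_{j,k}^\top(g^0(w_k)-g^0(w'_k))\ge\varepsilon\E\|d_{j,k}\|^2$. After the gradient step, the mean-square difference is at most
\begin{align}
&\E\|d_{j,k}\|^2-2\eta H_0+2\eta\omega_j\Gamma_j+2\eta^2R\delta H_0+8\eta^2\omega_j^2\E[\alpha_j\|\psi_j(w_k)\|^2]\notag\\
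&\qquad\le(1-\eta\varepsilon)\E\|d_{j,k}\|^2+2\eta\omega_j\Gamma_j+8\eta^2\omega_j^2\E[\alpha_j\|\psi_j(w_k)\|^2].\label{eq:onestep}
\end{align}
The average of $\|\psi_j\|^2$ over $(\gamma,c)$ is at most $2(N_0+1)\|\nabla Q_j\|^2+2\sum_c\|\nabla Q_c\|^2$. Summing over the labels of agent $k$ and task $v$, and using~\eqref{eq:q},
\begin{align*}
\sum_j\E[\alpha_j\|\psi_j(w_k)\|^2]&\le4\,\E\Big[N_{k,v}\sum_j\alpha_j\|\nabla Q_j(w_k)\|^2\Big]\\
&\le8\sigma^2(m_{k,v}^2+m_{k,v})+8R\delta\,m_{k,v}\sum_j\E[\alpha_jq_j(w_k)].
\end{align*}
It follows that
\[
\sum_{j\in\cP_k}\omega_j^3\E[\alpha_j\|\psi_j(w_k)\|^2]\le\frac8{\tau^2m}\Big(\frac{\sigma^2\delta'}{\delta}+R\delta\,\cE_k\Big).
\]
Now sum~\eqref{eq:onestep} with the weights $\omega_j$, and use this bound, \eqref{eq:Gamma}, and $\eta R\delta\le1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}
\label{app:thm}

Let $W\triangleq\lceil C_0/(\eta\nb)\rceil$, where $C_0\ge4$ is chosen in Step~4. Until then, $C$ does not depend on $C_0$. Consider a run over tasks $t_0,\ldots,t_1$ with a deterministic start, a common $\eta$, and durations $D_t\ge W$. In Steps 1--4, $\Delta$ denotes any positive number such that $|e_{t_0,0}|\le\Delta/\tau_{t_0}$ and $\|\ws_t-\ws_{t-1}\|\le\Delta/\tau_t$ for $t_0<t\le t_1$. We will prove that
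\begin{equation}
Y\triangleq\max_{t_0\le t\le t_1}\ \max_{0\le i\le D_t}\frac{|e_{t,i}|^2}{\Omega_t}\le C,\qquad\Omega_t\triangleq\Psi_t+\frac{\Delta^2}{\tau_t^2}.\label{eq:claim}
\end{equation}
The run has finitely many steps, so all quantities below are finite. Note that
\begin{equation}
\tau_t\le\tau_{t+1}\le\tau_t+1,\qquad\Omega_s\le(\tau_t/\tau_s)^2\,\Omega_t\quad(s\le t).\label{eq:tau}
\end{equation}
A \emph{window} of task $t$ is a set $I$ of $W$ consecutive indices in $\{0,\ldots,D_t-1\}$. For a nonnegative array $u$, define
\[
[u]\triangleq\max_{t,I}\ \frac1{W\Omega_t}\sum_{i\in I}u_{t,i}.
\]
This functional is monotone and subadditive, and $[\sqrt{uu'}]\le\sqrt{[u][u']}$. We will use $\eta\delta'\le1/2$, $\nb\le\nu\le\delta'$, $\theta\nb\le\nu$, and
\begin{equation}
\frac{\Phi}{\sqrt K}\le\nb\sqrt\Psi,\qquad\eta\chi\Phi\le\sqrt{\nb\Psi/\delta'},\qquad\theta\Phi\le2\sqrt{\delta'\nb\Psi}.\label{eq:elem}
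\end{equation}
The first two inequalities are read from~\eqref{eq:Psi}. The third follows from them, because $\theta_0^2\Phi^2\le\theta_0\delta'\Phi^2/(\nu K)\le\delta'\nb\Psi$ and $\delta/m\le\delta'$.

\medskip
\noindent\emph{Step 1: Dissipation.} Split $z_i$ into its parts driven by $b$, $f$, and $s$. Apply the triangle inequality to the first two parts. The terms of the third are orthogonal in both norms, since $L_k$ depends only on the buffers. Lemma~\ref{lem:noise} and $\sum_{n\ge1}\rho_n^2\le\chi$ give
\begin{equation}
|z_i|^2\le3\eta^2\Big(\chi^2\zeta^2+\chi^2\Phi^2+\frac{\chi\sigma^2}\tau\Big)\le\frac{3\nb\Psi}{\delta'},\qquad|z_i|_L^2\le6\nb\Psi .\label{eq:z}
\end{equation}
Moreover, $-\langle e_i,\Pi\xi_{i+1}\rangle=-\langle e_i,\Pi f\rangle\le\nb\sqrt Y\,\Omega$ and $\eta|\Pi\xi_{i+1}|^2\le\eta(\sigma^2/\tau+\Phi^2)/K\le2\nb\Psi$. Lemma~\ref{lem:desc} therefore yields
\begin{equation}
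|y_{i+1}|^2\le|y_i|^2-\eta\cE_i+C\eta\nb(1+\sqrt Y)\Omega .\label{eq:desc2}
\end{equation}
Sum over a window, using $|y_i|^2\le C(1+Y)\Omega$. This gives
\begin{equation}
[\cE]\le C\nb\big(Y/C_0+1+\sqrt Y\big).\label{eq:Ebound}
\end{equation}

Since $\eta\nb W\le2C_0$, inequality~\eqref{eq:desc2} also shows that $|y_i|^2$ rises by at most $CC_0(1+\sqrt Y)\Omega$ within $W$ steps. For $i\ge W$, compare $|y_i|^2$ with its average over the preceding window. We obtain
\[
|e_{t,i}|^2\le Y_1\Omega_t,\qquad Y_1\triangleq C\big[|e|^2\big]+CC_0(1+\sqrt Y).
\]
This covers $i=D_t$. Hence, by~\eqref{eq:tau}, $|e_{t+1,0}|^2\le2|e_{t,D_t}|^2+2\Delta^2/\tau_{t+1}^2\le(8Y_1+2)\Omega_{t+1}$. Also, $|e_{t_0,0}|^2\le\Omega_{t_0}$. For $i<W$, compare $|y_i|^2$ with $|y_0|^2=|e_0|^2$. Altogether,
\begin{equation}
Y\le C\big[|e|^2\big]+CC_0(1+\sqrt Y).\label{eq:Ybound}
\end{equation}

\noindent\emph{Step 2: Sensitivity across tasks.} Let $\Lambda\triangleq\frac1K\sum_k|\E\,e_k^\top\varphi_k|$ and
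\[
G\triangleq\Lambda+\sqrt{\delta S\cE}+\cE+\frac{\eta\sigma^2\delta'}{\delta\tau}\ \ge\ \frac1K\sum_kG_k .
\]
Number the pairs $(t,i)$ with $0\le i<D_t$ consecutively by $r=0,1,\ldots$, and let $t(r)$ be the task of iteration $r$. Initially $U=0$. At a task boundary, each product $\tau_t\omega_j$ is multiplied by $\lambda$, and the new labels have $d_j=0$. Thus $\tau U$ does not increase at a boundary. Unrolling Lemma~\ref{lem:sens}, and using $(A^n)_{kk}\le1/K+\rho_n$, we get
\begin{equation}
\tau_{t(r)}S_r\le\frac{C\eta}m\sum_{l<r}\Big(\frac1K+\rho_{r-l}\Big)\exp(-\Sigma_{l,r})\,G_l,\qquad\Sigma_{l,r}\triangleq\sum_{l<n<r}\frac{\eta\nu}{\tau_{t(n)}}.\label{eq:unroll}
\end{equation}
Write $s=t(l)$ and $t=t(r)$. Since $\eta\nu D_v\ge4$, relation~\eqref{eq:tau} gives
\[
\frac{\Omega_s}{\Omega_t}\le4\exp\Big(\sum_{s<v<t}\frac2{\tau_v}\Big)\le4\exp(\Sigma_{l,r}/2).
\]
We also have $\Sigma_{l,r}\ge(r-l-1)\eta\nu/\tau_t$. Hence~\eqref{eq:unroll} implies
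\[
\frac{\delta S_r}{\Omega_t}\le C\sum_{n=1}^rc_{t,n}\frac{G_{r-n}}{\Omega_{t(r-n)}},\qquad c_{t,n}\triangleq\frac{\eta\delta}{\tau_tm}\Big(\frac1K+\rho_n\Big)\exp\Big(-\frac{(n-1)\eta\nu}{2\tau_t}\Big).
\]
The total mass of this kernel satisfies
\[
\sum_{n\ge1}c_{t,n}\le\frac{\eta\delta}{\tau_tm}\Big(\frac{3\tau_t}{\eta\nu K}+\chi\Big)\le3\theta .
\]
Here the number of tasks cancels: a perturbation lasts $\tau_t$ times longer, but each sample weighs $\tau_t$ times less.

Any stretch of at most $W$ consecutive iterations is covered by two windows. Averaging over a window therefore gives $[\delta S]\le C\theta[G]$. For the last term of $G$, we have
\[
\theta\,\frac{\eta\sigma^2\delta'}{\delta\tau}=\eta\delta'\Phi^2\Big(\frac1{\nu K}+\eta\chi\Big)\le2\nu\Psi .
\]
Absorbing $C\theta\sqrt{[\delta S][\cE]}$ by Young's inequality, we conclude that
\begin{equation}
[\delta S]\le C(\theta+\theta^2)[\cE]+C\theta[\Lambda]+C\nu .\label{eq:Sbound}
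\end{equation}

\noindent\emph{Step 3: Correlation with the local buffers.} Fix $(t,i)$. Multiplying each $\varphi_k$ by a deterministic sign, we can write $\Lambda_i=\langle e_i,\tilde\varphi\rangle$, and Lemma~\ref{lem:noise} applies to $\tilde\varphi$. By~\eqref{eq:rec},
\[
e_i=\Pi e_i+(A^i-\Pi)e_0+z_i-\eta\sum_{n=1}^i(A^n-\Pi)h_{i-n+1}.
\]
Co-coercivity gives $|\langle Ph_{l+1},\tilde\varphi\rangle|\le\sqrt{\cE_l}\,|P^\top\tilde\varphi|_L$ for any matrix $P$. Therefore
\[
\Lambda_i\le\Phi\Big(\frac{|e_i|}{\sqrt K}+\rho_i|e_0|+|z_i|+\eta\sqrt{2\delta'}\sum_{n=1}^i\rho_n\sqrt{\cE_{i-n}}\Big).
\]
Multiply by $\theta/\Omega$, average over a window, and apply~\eqref{eq:elem} to the four terms:
\begin{itemize}
\item The first contributes at most $\theta\nb\sqrt Y\le\nu\sqrt Y$.
\item The average of $\rho_i$ is at most $(1+\chi)\eta\nb$, and $\theta\Phi(1+\chi)\eta\nb\le2\nu\sqrt\Psi$. The second thus contributes at most $2\nu\sqrt Y$.
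\item By~\eqref{eq:z}, the third contributes at most $4\nb$.
\item A window shifted backwards and truncated at $0$ lies inside a window of the same task. The fourth thus contributes at most $\theta\sqrt{2\nb[\cE]}\le\theta^2[\cE]+\nb$.
\end{itemize}
Hence
\begin{equation}
\theta[\Lambda]\le\theta^2[\cE]+C\nu(1+\sqrt Y).\label{eq:Lbound}
\end{equation}

\noindent\emph{Step 4: Closing the estimates.} Combine~\eqref{eq:curv}, \eqref{eq:Sbound}, and~\eqref{eq:Lbound}. Then use~\eqref{eq:Ebound} and $(1+\theta)^2\nb=\nu$:
\[
\nu\big[|e|^2\big]\le C(1+\theta)^2[\cE]+C\nu(1+\sqrt Y)\le C\nu\big(Y/C_0+1+\sqrt Y\big).
\]
By~\eqref{eq:Ybound}, $Y\le C_1Y/C_0+C_1C_0(1+\sqrt Y)$ for a universal constant $C_1$. The choice $C_0=\max\{4,2C_1\}$ proves~\eqref{eq:claim}.

\medskip
\noindent\emph{Step 5: Parts (a) and (b).} Start an auxiliary run at the beginning of task $t$, with every agent at $\ws_t$, and give it the buffers and draws of the actual run. Apply~\eqref{eq:claim} with $t_0=t_1=t$, an arbitrarily long duration, and $\Delta\downarrow0$. The MSD of the auxiliary run is then at most $C\Psi_t$ at all times. By~\eqref{eq:contr}, its mean-square distance to the actual run is at most $(1-\eta\varepsilon)^i|e_{t,0}|^2$. This proves (a).

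For (b), apply~\eqref{eq:claim} with $t_0=1$ and $t_1=T$, and insert $|e_{t,0}|^2\le C\Omega_t$ into (a).

\medskip
\noindent\emph{Step 6: Part (c).} We use Lemma~\ref{lem:mem}, whose proof relies only on Lemmas~\ref{lem:noise} and~\ref{lem:curv}. It gives $\E\|\wh-\ws\|^2\le64\Psi$, so the first bound follows from (a).

For the second bound, let $\hat\xi_{k,i}=g_{k,i}(\wh)$, and let $\cE^\star$ be the value of $\cE$ when every agent is at $\wh$. Given the buffers, $\Pi\hat\xi_i$ is centered and the agents draw independently. The difference $\hat\xi_{k,i}-\xi_{k,i}$ is a sum of conditionally independent increments of $(R\delta/\tau)$-Lipschitz gradients of convex functions. Co-coercivity, Lemma~\ref{lem:noise}, and~\eqref{eq:Estar} below give
\[
|\Pi\hat\xi_i|^2\le\frac{2(\sigma^2+R\delta\,\cE^\star)}{K\tau}\le\frac{2\sigma^2}{K\tau}\Big(1+\frac{8R\delta}{\nb K\tau m}\Big).
\]
Now use Lemma~\ref{lem:desc} with all quantities centered at $\wh$. The inner product in~\eqref{eq:desc} vanishes. Also, $\cE_i\ge\varepsilon(|y_i|^2/2-|z_i|^2)$ and $|z_i|_L^2\le R\delta|z_i|^2\le R\delta\eta^2\chi^2|\hat\xi_1|^2$. Thus
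\[
|y_{i+1}|^2\le(1-\eta\varepsilon/2)|y_i|^2+2\eta^2|\Pi\hat\xi_1|^2+O(\eta^3).
\]
The limiting MSD from $\wh$ is therefore at most $8\eta|\Pi\hat\xi_1|^2/\varepsilon+O(\eta^2)$, which proves~\eqref{eq:c}.

\section{Proof of Lemma~\ref{lem:mem}}
\label{app:mem}

Place every agent at $\wh$, and let $\wh'$ be the minimizer after resampling label $j$. Property~\eqref{eq:exch} holds for this pair, so Lemma~\ref{lem:curv} applies, with $S_k$ summed over $\cP_k$. All second moments are finite by strong convexity. Put $x=|e|\Phi/\sqrt K$. Since $e=\Pi e$, the optimality of $\wh$ and Lemma~\ref{lem:noise} give
\[
\cE^\star=-\langle e,\Pi f\rangle\le x,\qquad-\langle e,\varphi\rangle\le x .
\]
The function $\sum_k\Fh_k$ remains $K\varepsilon$-strongly convex when the term of sample $j$ is removed. Subtracting the two optimality conditions therefore gives $K\varepsilon\,\E\|\wh-\wh'\|^2\le\omega_j\Gamma_j$. By~\eqref{eq:Gamma},
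\[
\delta S\le2\theta_0\big(x+\sqrt{\delta Sx}\big),\qquad\text{and hence}\qquad\delta S\le4(\theta_0+\theta_0^2)x .
\]
Now~\eqref{eq:curv} yields $\nu|e|^2/2\le(1+2\theta_0)^2x$, that is, $|e|\le2(1+2\theta_0)^2\Phi/(\nu\sqrt K)$. This proves the lemma. It also gives
\begin{equation}
\cE^\star\le x\le\frac{8\Phi^2}{\nb K}.\label{eq:Estar}
\end{equation}

\section{Proofs of Propositions~\ref{prop:quad} and~\ref{prop:flat}}
\label{app:ex}

In this appendix, an overline denotes an average over the agents. Since $t\ge2$ and $\lambda\ge1/2$,
\begin{equation}
\sum_{v\le t}\pi_v^2=\frac{1+\lambda^t}{(1+\lambda)\tau}\ge\frac1{2\tau},\qquad\sum_{v<t}\pi_v^2\ge\frac{\lambda^2}2\sum_{v\le t}\pi_v^2\ge\frac1{16\tau},\qquad\pi_t\le\frac23 .\label{eq:pis}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:quad}}

Here $\ws=0$ and $g_{k,i}(w)=L_kw+f_k+s_{k,i}$. Condition on the buffers. For $\eta\le1/(4R\delta)$, the recursion is linear and contractive, so its mean and covariance converge. Let $u_k$ be the limiting mean of $w_k$, and let $\mathcal V$ be the limiting variance averaged over the agents. Put $H^2=\overline{L^2}$, and let $V_s$ be the conditional variance of $\overline{s_i}$.

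Averaging the recursion over the agents gives $\overline{Lu}=-\overline f$, so $\overline{u^2}\ge(\overline f)^2/H^2$. For the centered iterates $\tilde w$, the variance of $\overline{\tilde w}$ converges. Its recursion then gives $2\lim\E[\overline{\tilde w}\cdot\overline{L\tilde w}\mid\text{buffers}]\ge\eta V_s$. By the Cauchy--Schwarz inequality, $\mathcal V\ge\eta V_s/(2H)$.

Let $Z$ be $V_s$ or $(\overline f)^2$. Relation~\eqref{eq:svar} is an equality here. In both cases, $\E[Z\mid\alpha]$ is a nonnegative combination of products of at most two indicators. Given that at most two specified indicators equal one, $L_k$ has mean at most $3\nu$ and variance at most $\nu^2$, because $m\ge1$. Hence $\E[ZH^2]\le10\nu^2\E Z$. Jensen's inequality, under the measure with density $Z/\E Z$, gives
\[
\E\mathcal V\ge\frac{\eta\,\E V_s}{2\sqrt{10}\,\nu},\qquad\E\,\overline{u^2}\ge\frac{\E(\overline f)^2}{10\nu^2}.
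\]
We have $\E[N_{k,v}(N_{k,v}-1)]=m^2(1-1/D)\ge m^2/2$. By~\eqref{eq:pis}, $\E V_s\ge\sigma^2/(4K\tau)$ and $\E(\overline f)^2\ge\sigma^2/(16K\tau m)$. Fatou's lemma now proves the lower bound. The variance term also bounds the MSD from $\wh$, since $\wh$ is a function of the buffers.

Finally, with positive probability all past samples are stored. On this event, all $L_k$ are equal to a number $L\ge R\nu/3$. If $\eta\ge6/(R\nu)$, then $|1-\eta L|\ge1$. The conditional variance of $\overline{w_i}$ is then at least $i\eta^2\pi_t^2\sigma^2/K$, which diverges.

\subsection{Proof of Proposition~\ref{prop:flat}}

Let the loss of the current task be $w^2$. Let all past samples be uniform on a set $\mathcal X$ of $2KtD$ real numbers that are linearly independent over the countable field $\mathbb Q(\lambda,p)$. Choose half of them within $0.01$ of $1$, and the other half within $0.01$ of $-1$.

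Suppose first that the past losses are $w^2-xw$. Then $\wh=\sum_{x\in\mathcal X}c_xx$, where $c_x\in\mathbb Q(\lambda,p)$ is positive exactly when the value $x$ is stored somewhere. Each of the finitely many possible values $a$ of $\wh$ thus determines the set $\mathcal X_a$ of stored values. This set contains at most half of $\mathcal X$.

Take a smooth, compactly supported function $\beta$ with $\beta(u)=u$ near $0$ and $-1/2\le\beta'\le1$. Redefine the past losses by
\[
\partial_wQ(w;x)=2w-x-2\sum_{a:\,x\in\mathcal X_a}\varrho\,\beta\Big(\frac{w-a}\varrho\Big).
\]
Choose $\varrho>0$ so small that the bumps around distinct values $a$ have disjoint supports, and that the added term never exceeds $0.01$ in absolute value. The losses then have second derivative in $[0,3]$, and the risks have second derivative at least $1$. All deterministic minimizers lie within $0.02$ of zero, so Assumption~\ref{as:2} holds with $\sigma^2=2\operatorname{Var}(x)$ and $\zeta=0$.

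The added term vanishes at every $a$, so $\wh$ is unchanged. Near $\wh$, every stored loss is now affine. Hence $\Fh\triangleq\frac1K\sum_k\Fh_k$ has second derivative $2/\tau$ near $\wh$, and at least $2/\tau$ everywhere.

Since $A=\Pi$, all agents hold the same iterate $\wh+u_i$, and $u_{i+1}=u_i-\eta\overline g$. There are finitely many buffer configurations. For a constant $c$ independent of $\eta$, which may change from line to line, we therefore have
\[
|\overline g|\le c(1+|u_i|),\qquad\frac{2u^2}\tau\le u\,\Fh'(\wh+u)\le\frac{2u^2}\tau+cu^4 .
\]
By Theorem~\ref{thm}(c), $\limsup_i\E u_i^2=O(\eta)$. The inequality $(u-\eta g)^4\le u^4-4\eta u^3g+8\eta^2u^2g^2+3\eta^4g^4$ gives
\[
\E u_{i+1}^4\le(1-8\eta/\tau+c\eta^2)\E u_i^4+c\eta^2\E u_i^2+c\eta^4 ,
\]
so that $\limsup_i\E u_i^4=O(\eta^2)$.

Let $V_0$ be the second moment of $\overline g$ evaluated at $\wh$. The computation leading to~\eqref{eq:svar}, together with~\eqref{eq:pis}, gives
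\[
V_0=\Big(1-\frac1D\Big)\frac{\operatorname{Var}(x)}K\sum_{v<t}\pi_v^2\ge\frac{\sigma^2}{64K\tau}.
\]
By Lipschitz continuity, $\liminf_i\E\,\overline g^{\,2}\ge V_0-o(1)$ as $\eta\to0$. Now average the identity
\[
\E u_{i+1}^2-\E u_i^2=-2\eta\,\E[u_i\Fh'(\wh+u_i)]+\eta^2\,\E\,\overline g^{\,2}
\]
over $i$. Since $\E u_i^2$ is bounded, we obtain $(4/\tau)\limsup_i\E u_i^2+O(\eta^2)\ge\eta(V_0-o(1))$. This proves the claim.

\begin{thebibliography}{17}
\bibitem{sayed} A. H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, no.~4--5, pp.~311--801, 2014.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{vogels} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.
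\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{versini} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.
\bibitem{lin} S. Lin, P. Ju, Y. Liang, and N. Shroff, ``Theory on forgetting and generalization of continual learning,'' in \emph{Proc. ICML}, 2023.
\bibitem{peng} L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, and R. Vidal, ``Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights,'' arXiv:2604.17578, 2026.
\bibitem{zheng} G. Zheng, Y. Sun, P. Wang, E. Yang, J. Lyu, X. Cao, D. Tao, and L. Shen, ``Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability,'' arXiv:2610.31551, 2026.
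\bibitem{zan} Y. Zgheib, M. Antonini, and R. Nassif, ``Decentralized collaborative continual learning: A multi-objective minimization-based technique,'' arXiv:2610.10882, 2026.
\bibitem{sssss} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, ``Stochastic convex optimization,'' in \emph{Proc. COLT}, 2009.
\bibitem{zyj} L. Zhang, T. Yang, and R. Jin, ``Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds,'' in \emph{Proc. COLT}, 2017.
\bibitem{hardt} M. Hardt, B. Recht, and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016.
\bibitem{lei} Y. Lei and Y. Ying, ``Fine-grained analysis of stability and generalization for stochastic gradient descent,'' in \emph{Proc. ICML}, 2020.
\bibitem{lebars} B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia, ``Improved stability and generalization guarantees of the decentralized SGD algorithm,'' arXiv:2306.02939, 2023.
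\bibitem{vary} S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini, ``On-average stability of multipass preconditioned SGD and effective dimension,'' arXiv:2603.11989, 2026.
\bibitem{mishchenko} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}

\end{document}
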